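\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\DeclareMathOperator{\Csp}{CSP}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\sz}[1]{\lVert #1\rVert}
\newcommand{\tS}{\mathsf S}
\newcommand{\tP}{\mathsf P}
\newcommand{\tQ}{\mathsf Q}
\newcommand{\tU}{\mathsf U}
\newcommand{\tV}{\mathsf V}
\newcommand{\tM}{\mathsf M}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\title{The Twenty-Vertex Threshold for Hard Trees, by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bodirsky, Bul\'in, Starke, and Wernthaler proved that some oriented tree with 20 vertices has an NP-complete constraint satisfaction problem (CSP), while the CSP of every smaller oriented tree is in P. Their proof tests more than 400,000 trees by computer and then applies the CSP dichotomy theorem. We give a proof that needs neither a computer nor the dichotomy theorem. It rests on a condition on pairs of branches which guarantees that arc consistency solves the CSP. Two branches that violate the condition have at least nine edges together, and this reduces the problem to the branches at a centroid. Hardness is proved by a direct reduction from 3-colorability.
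\end{abstract}

\section{Introduction}

Let $\T$ be a finite digraph. The problem $\Csp(\T)$ asks whether an input digraph has a homomorphism to $\T$. By the dichotomy theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}, each such problem is in P or NP-complete. Both cases occur already for orientations of trees, which we call \emph{trees} from now on. This article gives an elementary proof of the following result.

\begin{theorem}[Bodirsky, Bul\'in, Starke, and Wernthaler~\cite{BBSW}]\label{thm:main}
There is a tree with 20 vertices whose CSP is NP-complete. The CSP of every tree with at most 19 vertices is in P.
\end{theorem}

\subsection{Hard and Easy Trees}

Gutjahr, Welzl, and Woeginger~\cite{GWW} showed that oriented paths are tractable and constructed a hard tree with 287 vertices. Smaller examples followed, among them those of Hell, Ne\v{s}et\v{r}il, and Zhu~\cite{HNZ} and of Barto, Kozik, Mar\'oti, and Niven~\cite{BKMN}; see~\cite{BBSW} for the history. Structural proofs of tractability are known for restricted classes, such as the tractable special triads~\cite{BKMN} and special trees~\cite{Bulin}.

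The only earlier proof of Theorem~\ref{thm:main} that we know is the one in~\cite{BBSW}. It generates all core trees up to the relevant size and searches each of them for polymorphisms that imply tractability by the dichotomy theorem. The hard trees are those on which the search fails.

\subsection{Contributions}

We introduce a relation of \emph{compatibility} between the branches at a vertex, and obtain the second half of Theorem~\ref{thm:main} from three facts.
\begin{enumerate}
\item If a tree can be rooted so that sibling branches are always compatible, then arc consistency solves its CSP (Theorem~\ref{thm:root}).
\item Two incompatible branches have at least nine edges together (Corollary~\ref{cor:nine}).
\item In a core tree with at most 19 vertices, no three branches at a centroid are pairwise incompatible (Theorem~\ref{thm:triangle}).
\end{enumerate}
These yield a suitable root for every core tree with at most 19 vertices, with one exception. For that tree we write down a majority polymorphism. We do not reprove the further experimental results of~\cite{BBSW}, such as the count of 36 hard trees with exactly 20 vertices.

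Some ingredients are familiar. The passage to cores and the treatment of one level at a time are used in~\cite{BKMN,Bulin,BBSW}. Lemma~\ref{lem:glue} extends the operation on a path that selects the vertex nearer to one end, which underlies~\cite{GWW}; distance from a root also plays a role in~\cite{Bulin}. The ideals in the proof of Theorem~\ref{thm:root} are a simple case of absorption in the sense of Barto and Kozik~\cite{BK}. The exceptional tree is Tree~C of~\cite{BBSW}, where a majority polymorphism was found by computer. Our hard tree is necessarily one of the 36 found there.

\subsection{Outline of the Article}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:hard} presents the hard tree. The three facts above are proved in Sections~\ref{sec:meets}, \ref{sec:small}, and~\ref{sec:triangle}, and combined in Section~\ref{sec:easy}.

\section{Trees, Levels, Homomorphisms}\label{sec:prelim}

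We write $x\to y$ for an edge. The vertices of a tree have integer \emph{levels}, unique up to a shift, that increase by one along each edge. The \emph{range} $R(X)$ of a subtree $X$ is the interval of its levels. Its \emph{size} $\sz X$ is its number of \emph{edges}. Paths may traverse edges in either direction unless they are called directed. If $W$ is a directed path and $R(X)\subseteq R(W)$, then $X$ maps homomorphically to $W$ \emph{by level}. Reversing all edges preserves every property that we study.

A tree is a \emph{core} if it has no homomorphism to a proper subtree. Every tree maps to a subtree that is a core, and the two have the same CSP. Every tree with $n$ vertices has a \emph{centroid}, a vertex whose deletion leaves components with at most $n/2$ vertices each~\cite{Jordan}.

A \emph{limb} at a vertex $c$ is a subtree in which $c$ has degree one. The neighbor of $c$ in it is its \emph{first vertex}. The limb is \emph{down} or \emph{up} according as its first vertex is below or above $c$. A \emph{branch} is a maximal limb. A limb at $c$ \emph{leads away from} $r$ if it contains no edge of the path from $c$ to $r$. Whenever we discuss limbs at $c$, we put $c$ on level $0$ and require homomorphisms and isomorphisms of limbs to fix $c$. In a core, no two branches at a vertex are isomorphic.

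\subsection{Two Algorithms}

Let $\G$ be an input for $\Csp(\T)$. Nonempty \emph{lists} $L(u)$ of vertices of $\T$, one for each vertex $u$ of $\G$, are \emph{consistent} if for each edge $u\to u'$ every element of $L(u)$ has an out-neighbor in $L(u')$ and every element of $L(u')$ has an in-neighbor in $L(u)$. The arc-consistency procedure~\cite{Mackworth} decides in polynomial time whether consistent lists exist, by repeatedly deleting offending elements. A homomorphism is the same as a consistent family of singletons. We say that \emph{arc consistency solves} $\Csp(\T)$ if every input with consistent lists maps to $\T$.

A \emph{majority polymorphism} is a homomorphism $m\colon\T^3\to\T$ with $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$ for all $x,y$. If $\T$ has one, then $\Csp(\T)$ is in P~\cite{FV}. We use this for the exceptional tree only.

\section{A Hard Tree}\label{sec:hard}

Let $\HH$ consist of the directed paths
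\[
a_0\to a_1\to\dots\to a_4,\qquad b_1\to\dots\to b_4,\qquad d_1\to\dots\to d_4\to d_5
\]
and six further vertices that join them as follows:
\[
c\leftarrow u\leftarrow a_1,\qquad c\leftarrow v\to x\leftarrow b_2,\qquad c\leftarrow w\to y\to d_4 .
\]
This is a tree with 20 vertices. Subscripts indicate levels.

\begin{theorem}\label{thm:hard}
$\Csp(\HH)$ is NP-complete.
\end{theorem}

\begin{proof}
Membership in NP is clear. For the moment consider only level-preserving homomorphisms. A \emph{variable} is a directed path on the levels $1,\dots,4$. It has exactly three possible images in $\HH$, which we call the \emph{colors} $a,b,d$.

Let $(s_i,t_j)$ be one of $(a_1,b_2)$, $(b_2,d_4)$, $(a_1,d_4)$. Join the vertex on level $i$ of one variable to the vertex on level $j$ of another by a new copy of the path from $s_i$ to $t_j$. We claim that this link permits exactly the pairs of colors in
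\[
\rho_{st}=\{(a,a),(b,b),(d,d),(s,t)\}.
\]
These pairs are permitted, the first three by mapping the link by level. We exclude the others.
\begin{itemize}
\item The first link has levels $1,2,3,2,3,2$. Its image avoids $d_4$, so it cannot enter or leave the path $d$. It cannot lead from $b$ to $a$, since it can visit $a_1$ only at its start.
\item The second link has levels $2,3,2,3,2,3,4$. Its image avoids $a_1$, so it cannot enter or leave the path $a$. It cannot lead from $d$ to $b$, since it can visit $d_4$ only at its end.
\item The third link has five edges. For distinct colors $s,t$ with $(s,t)\ne(a,d)$, the distance from $s_1$ to $t_4$ is at least seven.
\end{itemize}
By exchanging the two variables we obtain $\rho_{st}$ for all distinct colors $s,t$.

Take two special variables $\alpha,\delta$ with the constraint $\rho_{ad}(\alpha,\delta)$. Extend $\alpha$ down to level $0$ and $\delta$ up to level $5$. This forces their colors to be $a$ and $d$. The constraints $\rho_{ab}(\alpha,\xi)$, $\rho_{ad}(\alpha,\xi)$, $\rho_{db}(\delta,\xi)$ now forbid any one chosen color for a variable $\xi$. Hence we can express ``$\rho_{st}(\xi,\eta)$ and $\eta\ne s$'', which is the graph of the function that sends $s$ to $t$ and fixes the other colors. Every function on the colors with exactly two values is a composition of these: first merge two colors, and then repeatedly move one of the two remaining values to the vacant color.

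For a color $s$, let $\varphi$ send $s$ to $b$ and the other colors to $a$, and let $\psi$ send $s$ to $a$ and the others to $b$. Then $\rho_{ab}(\varphi(\xi),\psi(\eta))$ says that $\xi$ and $\eta$ do not both have color $s$. Given a graph without isolated vertices, impose these three conditions for each of its edges. The resulting digraph has linear size, is connected, and has range $[0,5]$. So all its homomorphisms to $\HH$ do preserve levels, and one exists if and only if the graph is 3-colorable.
\end{proof}

\section{Compatible Branches}\label{sec:meets}

Fix a tree $\T$ and a vertex $c$. Let $\Pi=\Pi_c$ be the union of all directed paths containing $c$, and write $[-p,q]$ for its range. A single directed path through $c$ already has this range, and $c$ is the only vertex of $\Pi$ on level~$0$. For a subtree $X$ containing $c$, let $\widehat X$ be the union of $\Pi$ and all branches at $c$ that share an edge with $X$. Let $X\otimes Y$ be the subgraph of the categorical product $X\times Y$ induced by the pairs of vertices of equal level.

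\begin{definition}
Let $X,Y$ be subtrees containing $c$. A \emph{meet} for $X$ and $Y$ is a level-preserving homomorphism $g\colon X\otimes Y\to\widehat X\cup\widehat Y$ that sends every pair with a coordinate $c$ to $c$. Two limbs at $c$ are \emph{compatible} if they have a meet.
\end{definition}

Compatibility is symmetric. A limb is \emph{self-compatible} if it is compatible with itself.

\begin{theorem}\label{thm:root}
Suppose that $\T$ has a vertex $r$ such that, at every vertex, the branches leading away from $r$ are pairwise compatible. Then arc consistency solves $\Csp(\T)$.
\end{theorem}

We first show how meets at different vertices fit together.

\begin{lemma}\label{lem:glue}
Let $X$ be a subtree containing $c$. Suppose that at every vertex of $X$, the maximal limbs of $X$ leading away from $c$ are pairwise compatible. Then there is a meet $f$ for $X$ and $X$ with $f(x,x)=x$ for all $x$.
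\end{lemma}

\begin{proof}
Root $X$ at $c$, and fix a meet for each ordered pair of limbs as in the hypothesis. Given $(x,y)\in X\otimes X$, let $v$ be the last common ancestor of $x$ and $y$. If $v\in\{x,y\}$, put $f(x,y)=v$. Otherwise $x$ and $y$ lie in different maximal limbs $X_1,X_2$ at $v$, and we put $f(x,y)=g(x,y)$ for their meet $g$. The values lie in $\widehat X$, because a directed path through $v\ne c$ can leave the branch at $c$ containing $v$ only by passing through $c$.

Consider adjacent pairs $(x,y)$ and $(x',y')$. If one of them falls under the second case, then both lie in $X_1\otimes X_2$, and $f$ agrees with $g$ on all of $X_1\otimes X_2$. So let both fall under the first case, say with $f(x,y)=x$. If $x=y$, then $f(x',y')\in\{x',y'\}$ is adjacent to $x$. Otherwise $y$ is at least two steps farther from $c$ than $x$, and $f(x',y')=x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
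Let $\G$ have consistent lists. They remain consistent if we keep only the lowest level of each list. Among the consistent families in which each list lies on one level, choose one with as many singletons as possible. Suppose that some list is not a singleton, and let $K$ be a component of the subgraph of $\G$ induced by the vertices with such lists. We change the lists on $K$ in three steps.

First, let $Z$ be a component of the subgraph of $\T$ induced by $\bigcup_{u\in K}L(u)$, and intersect the lists on $K$ with $Z$. They stay nonempty because $K$ is connected. They stay consistent because the neighbors of $K$ have singleton lists. Root $\T$ at $r$, let $c$ be the vertex of $Z$ nearest to $r$, and let $X$ consist of $c$ and its descendants. All lists on $K$ and on its neighbors now lie in $\widehat X=X\cup\Pi_c$.

Second, take $f$ from Lemma~\ref{lem:glue}. Let $\Pi'$ consist of $c$ and the part of $\Pi_c$ outside $X$. Extend $f$ by the first projection on $\Pi'\otimes\widehat X$ and by the second projection on $X\otimes\Pi'$. The pieces overlap only in pairs with a coordinate $c$, where they all have the value $c$. We obtain a homomorphism $f\colon\widehat X\otimes\widehat X\to\widehat X$ with $f(x,x)=x$ and $f(x,c)=f(c,x)=c$. Replace each list on $K$ by its closure under $f$. Singletons are already closed, so the family remains consistent.

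Third, call a nonempty subset $I$ of a closed list $L$ an \emph{ideal} if $f(I,L)\cup f(L,I)\subseteq I$. Any two ideals intersect, so $L$ has a least ideal. If $u,u'$ are adjacent and $I$ is an ideal of $L(u)$, then consistency shows that the elements of $L(u')$ with a neighbor in $I$ form an ideal of $L(u')$. This ideal contains the least one. Hence replacing every list on $K$ by its least ideal preserves consistency.

Some list on $K$ contained $c$, and its least ideal is $\{c\}$. We have gained a singleton, a contradiction.
\end{proof}

The next lemma collects our tools for proving compatibility. Let $Y\vee\Pi$ denote disjoint copies of $Y$ and $\Pi$ glued at $c$.

\begin{lemma}\label{lem:rules}
Let $X,Y$ be limbs at $c$.
\begin{enumerate}
\item[(a)] If $X,Y$ are compatible, then so are any limbs $X'\subseteq X$ and $Y'\subseteq Y$. Conversely, if $X$ maps to a limb $X'\subseteq X$ that is compatible with $Y$, then $X,Y$ are compatible.
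\item[(b)] If $Y$ is self-compatible and $X$ maps to $Y\vee\Pi$, then $X,Y$ are compatible.
\item[(c)] If $X,Y$ are incompatible, then there are incompatible limbs $X'\subseteq X$ and $Y'\subseteq Y$ that have the same range $R$ and each have a vertex other than $c$ on level $0$. Moreover, $R\not\subseteq[-p,q]$ and $|R|\ge4$.
\end{enumerate}
\end{lemma}

We call $X'$ and $Y'$ in (c) \emph{witnesses}.

\begin{proof}
For (a), restrict the meet or compose it with the given map. For (b), combine a meet on $Y\otimes Y$ with the first projection on $\Pi\otimes Y$, and compose with the given map.

For (c), note that a meet can be defined on each component of $X\otimes Y$ separately. Take a component on which this is impossible. Since neither projection works, it contains pairs $(x,c)$ and $(c,y)$ with $x,y\ne c$. Its two projections are the required limbs $X',Y'$. If $R\subseteq[-p,q]$, then mapping by level to a longest directed path through $c$ would be a meet.

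Suppose that $|R|\le3$. As $R\not\subseteq[-p,q]$, the two limbs have the same direction, say down, and $R=\{-1,0,j\}$ with $j\in\{-2,1\}$. Let $Z=(z_0,\dots,z_k)$ be a shortest path in $X'\cup Y'$ from $c$ to level $j$. Its last three vertices form a directed path with range $R$. Map both limbs to $Z$ by sending the vertices at distance $i<k$ from $c$ to $z_i$, and all others by level to this directed path. By Lemma~\ref{lem:glue}, $Z$ is self-compatible. Composing gives a meet for $X'$ and $Y'$, a contradiction.
\end{proof}

\section{Small Limbs}\label{sec:small}

Let $X$ be a limb at $c$ with a second vertex on level $0$; this holds for both members of any incompatible pair. Then $X-c$ is connected and meets every level of $X$, so the \emph{excess}
\[
e(X)=\sz X-|R(X)|
\]
is nonnegative. A \emph{spine} of $X$ is a directed path in $X-c$ with range $R(X)$. If $X$ consists of a spine and the path from $c$ to that spine, called the \emph{stem}, then its \emph{type} is the sequence of levels along the stem, both ends included. Type and range determine the limb. We need five types:
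\[
\begin{array}{c|c|c|c|c}
\tS&\tP&\tQ&\tU&\tV\\ \hline
0,-1&0,-1,0&0,-1,-2&0,-1,0,-1&0,-1,0,1
\end{array}
\]
Their reverses, which are up, are marked by a star.

A limb is \emph{reduced} if it does not map to a smaller limb inside itself. A down limb is \emph{flat} if its first vertex has no in-neighbor in the limb, and dually for up limbs. We make three observations.
\begin{enumerate}
\item[(O1)] In a reduced limb of positive excess, the first vertex lies on no spine. Otherwise we could map $X-c$ to that spine by level.
\item[(O2)] A limb of excess $0$ has type $\tS$ or $\tS^*$. A reduced limb of excess $1$ has type $\tP$, $\tQ$, $\tP^*$, or $\tQ^*$. Indeed, a path in $X-c$ from the lowest to the highest level is either a spine or has at least $|R(X)|+2$ vertices. For excess $1$, the vertex of $X-c$ off the spine is the first vertex by (O1).
\item[(O3)] A flat down limb maps to every limb of type $\tP$ with the same range. Send the first vertex to the first vertex, and all later vertices to the spine.
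\end{enumerate}

\begin{lemma}\label{lem:S}
Let $X$ have type $\tS^*$ and let $Y$ be incompatible with $X$. Then $Y$ is down, both ranges contain $[-p-1,1]$, and $Y$ has a path from $c$ to level $-p-1$ with no vertex above level $0$. Hence $\sz X\ge p+3$ and $\sz Y\ge p+4$. If $\sz Y=p+4$, then $Y$ has type $\tP$ and range $[-p-1,1]$.
\end{lemma}

\begin{proof}
The limb $X$ can fork only at its first vertex, and there into two directed paths, which are compatible by Lemma~\ref{lem:rules}(c). So $X$ is self-compatible by Lemma~\ref{lem:glue}. Take witnesses $X',Y'$. Their range contains $1$, and $Y'$ does not map to $X\vee\Pi$. If $Y'$ were up, we could map $Y'-c$ to the spine of $X$. So $Y$ is down.

Let $Z$ be the component of $c$ in the part of $Y'$ on levels at most $0$. If $Z$ did not reach level $-p-1$, we could map $Z$ to a longest directed path ending in $c$, and the rest of $Y'$ to the spine of $X$. So the required path exists in $Y'$. It is not directed, by the definition of $p$, and thus has at least $p+3$ edges. In addition $Y$ has a vertex on level $1$. If $\sz Y=p+4$, this vertex is attached to the path at a vertex other than $c$. The path then has the levels $0,-1,0,-1,\dots,-p-1$, and $Y$ has type~$\tP$.
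\end{proof}

\begin{corollary}\label{cor:nine}
Incompatible limbs $X,Y$ have size at least $4$ each and at least $9$ together. If $\sz X=4$ and $Y$ is down, then $X$ has type $\tS^*$ and range $[-2,1]$; if also $\sz Y=5$, then $Y$ has type $\tP$ and range $[-2,1]$. Every limb of size at most $9$ is self-compatible.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:rules}(c), both sizes are at least $4$, and size $4$ forces excess $0$. Now apply Lemma~\ref{lem:S} or its reverse, noting that $p\ge1$ when $Y$ is down. Inside a limb at $c$ of size at most $9$, two sibling limbs leading away from $c$ have total size at most $8$. So Lemma~\ref{lem:glue} gives the last claim.
\end{proof}

\begin{lemma}\label{lem:down}
Let $X,Y$ be incompatible down limbs with first vertices $v,v'$.
\begin{enumerate}
\item[(a)] There are a neighbor $y\ne c$ of $v'$ in $Y$ and a vertex $x$ of $X$ on the level of $y$ such that $x$ has a neighbor in $X$ on level $-1$, but is not adjacent to $v$.
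\item[(b)] If both limbs are flat, then $e(X)\ge2$. If moreover $X$ is reduced and $e(X)=2$, then $X$ has type $\tU$ or $\tV$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, then $g(x,c)=c$, $g(x,v')=v$, and $g(x,y)=x$ for $y\notin\{c,v'\}$ defines a meet.

For (b), since $Y$ is flat, (a) gives an edge $w\to x$ of $X$ with $x$ on level $0$ and not adjacent to $v$. Since $X$ is flat, $v$ has an out-neighbor $u\ne c$ in $X$. So $X-c$ contains $v,w$ on level $-1$ and $u,x$ on level $0$, and $e(X)\ge2$. In the case of equality these levels contain nothing else, and all other levels of $X$ have one vertex each. As $X-c$ is connected, either $w\to u$, or $u$ and $x$ have a common out-neighbor. In the first case $x$ has an out-neighbor, since otherwise it could be mapped to $u$, and the type is $\tU$. In the second case the type is $\tV$.
\end{proof}

\section{Three Branches at a Centroid}\label{sec:triangle}

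\begin{theorem}\label{thm:triangle}
Let $\T$ be a core tree with at most 19 vertices and let $c$ be a centroid. Then no three branches at $c$ are pairwise incompatible.
\end{theorem}

Suppose otherwise. Choose pairwise incompatible limbs $A,B,C$ in three different branches at $c$ such that $N=\sz A+\sz B+\sz C\le18$ is as small as possible. They are reduced by Lemma~\ref{lem:rules}(a). They have size at most $9$, so they are self-compatible. By Lemma~\ref{lem:rules}(b), for distinct $X,Y\in\{A,B,C\}$,
\begin{equation}\label{eq:nomap}
X\text{ does not map to }Y\vee\Pi .
\end{equation}
The same holds for a witness in $X$ against $Y$. In particular, no two of the limbs are isomorphic, and no two have the same type.

Let $R$ be the range of $A\cup B\cup C$ and let $h=|R|$. By minimality, each limb is the union of its witnesses against the other two. So each end of $R$ is reached by at least two limbs. It follows that some limb has range $R$, and that the ranges of any two limbs cover $R$. Any two ranges share at least four levels, and therefore
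\begin{equation}\label{eq:count}
N\ge 2h+4+e(A)+e(B)+e(C).
\end{equation}
Finally,
\begin{equation}\label{eq:core}
\text{if one of the limbs has a spine with range $R$, then $N\le17$,}
\end{equation}
because for $N=18$ the core $\T$ would equal $A\cup B\cup C$ and would map to that spine.

Let $\tM$ be the limb formed by the path $c\leftarrow v\to y\leftarrow w\to x\to t$ and an edge $z\to v$. Let $\tM^+$ be obtained from $\tM$ by adding an edge $z'\to w$.

\begin{lemma}\label{lem:two}
Up to reversal and order, $A,B,C$ all have range $[-2,1]$ and are either $\tQ,\tU,\tV$ or $\tP,\tQ,\tM^+$.
\end{lemma}

\begin{proof}
\emph{Case 1: some limb has excess $0$.} Say $A$ has type $\tS^*$. By Lemma~\ref{lem:S}, $B$ and $C$ are down and $N\ge3p+11$, so $p\in\{1,2\}$. Suppose that $p=2$. As $B$ and $C$ do not both have type $\tP$, the sizes are $5,6,7$, and the two smaller limbs have range $[-3,1]$. Then $R=[-3,1]$, and the spine of $A$ contradicts~\eqref{eq:core}.

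So $p=1$. Then $B$ and $C$ are flat and have excess at least $2$ by Lemma~\ref{lem:down}. By~\eqref{eq:count}, $h\le5$. If $h=5$, then $N=18$ and $e(B)=e(C)=2$. All three limbs then have spines, contradicting~\eqref{eq:core}. Hence $R=[-2,1]$, and~\eqref{eq:core} gives $\sz B+\sz C\le13$. Say $\sz B=6$ and $\sz C\le7$. The limb $B$ has type $\tU$, since type $\tV$ lacks the path required by Lemma~\ref{lem:S}.

Let $v$ be the first vertex of $C$. There is a directed path $v\to y\to t$ in $C$. Otherwise we could map $v$ and its neighbors to the stem of $B$, and the rest of $C$ to the spine of $B$. Take a shortest path in $C$ as in Lemma~\ref{lem:S}. It has length $4$ or $6$.
\begin{itemize}
\item If the length is $6$, then $C$ consists of this path and $t$. Send $y$ to $c$, send $v$ and $t$ to neighbors of $c$ in $\Pi$, and send the last four vertices of the path along the path in $B$ from $c$ to level $-2$. This contradicts~\eqref{eq:nomap}.
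\item If the path is $c,v,y',w,z$, then $y'\ne y$, since otherwise $C$ contains a limb of type $\tP$ to which $B$ maps by (O3). The vertex $x$ from Lemma~\ref{lem:down}(a) is different from $v,y,t,y',w,z$. So it is the seventh vertex of $C-c$ and is a leaf attached to $w$. It can be mapped to $y'$, although $C$ is reduced.
\end{itemize}

From now on all excesses are positive, so $h\le5$ by~\eqref{eq:count}.

\medskip\noindent
\emph{Case 2: $h=5$.} Of any two limbs, one has range $R$; so at least two have range $R$. By~\eqref{eq:count}, one of these has excess $1$, and thus a spine. Hence $N\le17$. This forces all three excesses to be $1$ and one limb to have only four levels.

The range of a limb of type $\tQ$ has no level below $-p$, and that of a limb of type $\tQ^*$ has none above $q$. So these two types are compatible by Lemma~\ref{lem:rules}(c). Up to reversal the types are therefore $\tP,\tP^*,\tQ$, and $q\ge1$. A witness inside the limb of type $\tQ$ must pass level $-2$ to return to level $0$, and must reach level $q+1\ge2$ to leave $[-p,q]$. So all three ranges contain $[-2,2]$, a contradiction.

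\medskip\noindent
\emph{Case 3: $h=4$.} All three limbs have range $R\not\subseteq[-p,q]$ and size at least $5$. Up to reversal, $R$ is $[-3,0]$ or $[-2,1]$.

Suppose that all sizes are $6$. By~\eqref{eq:core} there are no spines. For each limb $X$, the tree $X-c$ is then the path with levels $l,l+1,l+2,l+1,l+2,l+3$, where $l=\min R$. So $X$ is determined by the position of its first vertex on this path. For $l=-3$ there are only two positions. For $l=-2$ there are three, and using all of them gives $p\ge2$ and $q\ge1$. Both are impossible. We may thus assume that $\sz A=5$. Then $A$ has a spine, and $\sz B+\sz C\le12$ by~\eqref{eq:core}.

\smallskip\noindent
\emph{Case 3a: $R=[-3,0]$.} Here $p\le2$. In a limb of size at most $6$, a shortest path from $c$ to level $-3$ therefore has the levels
\[
0,-1,0,-1,-2,-3\qquad\text{or}\qquad 0,-1,-2,-1,-2,-3 .
\]
The limb $A$ is the first path, so $B$ and $C$ do not contain that path. The second path needs a further vertex on level $0$. In a reduced limb of size $6$ this vertex is not adjacent to the first vertex, so its position is unique. Hence $B$ and $C$ both have size $6$ and are isomorphic, a contradiction.

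\smallskip\noindent
\emph{Case 3b: $R=[-2,1]$ and $q\ge1$.} Here $p\le1$, so all three limbs are flat. With this range, types $\tP^*$ and $\tV^*$ are excluded by (O1). So $A$ has type $\tP$, and $B,C$ are up by (O3) and~\eqref{eq:nomap}. By the reverse of Lemma~\ref{lem:down}(b), both have size $6$ and type $\tU^*$, a contradiction.

\smallskip\noindent
\emph{Case 3c: $R=[-2,1]$ and $q=0$.} All three limbs are down, and $A$ has type $\tP$ or $\tQ$. In a limb that is not flat, every path from $c$ to level $1$ has length at least $5$, since length $3$ would contradict (O1).

We claim that a limb $X\in\{B,C\}$ of size $6$ is flat. Otherwise it has a path from $c$ with the levels
\[
0,-1,-2,-1,0,1\qquad\text{or}\qquad 0,-1,0,-1,0,1 .
\]
In the first case the remaining leaf can be mapped into the path, so $X$ is not reduced. In the second case $X=\tM$. But $\tM$ is compatible with type $\tQ$ by Lemma~\ref{lem:down}(a), as its only vertex on level $-2$ is adjacent to $v$. Also, $\tM$ maps to $\tP\vee\Pi$: keep $z,v$ in $\Pi$, send $y$ to $c$, send $w$ to the first vertex of $\tP$, and send $x,t$ to its spine. So $X$ is compatible with $A$. This proves the claim.

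If no limb has type $\tP$, then $A$ has type $\tQ$, and $B,C$ have size $6$. By the claim and Lemma~\ref{lem:down}(b), their types are $\tU$ and $\tV$.

Otherwise let $A$ have type $\tP$. By (O3), $B$ and $C$ are not flat, so neither has size $6$. They do not both have type $\tQ$, so we may assume that $B$ has type $\tQ$ and $\sz C=7$. The component of $c$ in the part of $C$ on levels at least $-1$ reaches level $1$. Otherwise we could map this component to the first edge of $B$, and the rest of $C$ to the spine of $B$. Hence $C$ has a path from $c$ with the levels $0,-1,0,-1,0,1$, and so $C$ is $\tM$ with one more leaf. The above map from $\tM$ to $A\vee\Pi$ extends to this leaf unless the leaf is an out-neighbor of $y$ or an in-neighbor of $w$. The former gives a path of length $3$ from $c$ to level $1$. So $C=\tM^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
In both outcomes of Lemma~\ref{lem:two} we have $N=17$, so $\T$ has at most one further vertex. Being a core, $\T$ has no directed path through all its levels. So there is a further vertex $s$, it lies on level $2$ or $-3$, and its neighbor lies on no spine. The only vertex on level $1$ or $-2$ that lies on no spine is the vertex $z$ of $\tM^+$. Thus we have the second outcome, with $s\to z$.

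Now fix $s,z,v,y$, send $c$ to $y$, and map all other vertices by level to $z'\to w\to x\to t$. This is a homomorphism from $\T$ to a proper subtree, a contradiction.
\end{proof}

The first outcome of Lemma~\ref{lem:two} explains the tree of Section~\ref{sec:hard}: it is the triple $\tQ,\tU,\tV$ with one spine extended downwards and another extended upwards.

\section{Trees with at Most 19 Vertices}\label{sec:easy}

Let $\E$ be the tree with four branches at a vertex $c$: the limbs of types $\tS^*$ and $\tP$ with range $[-2,1]$, and their reverses. It has 19 vertices. Together with Theorem~\ref{thm:hard}, the following result proves Theorem~\ref{thm:main}.

\begin{theorem}
Arc consistency solves the CSP of every core tree with at most 19 vertices other than $\E$. The tree $\E$ has a majority polymorphism.
\end{theorem}

\begin{proof}
Let $\T$ be a core tree with at most 19 vertices and let $c$ be a centroid. Suppose that there are two disjoint pairs of incompatible branches at $c$. By Corollary~\ref{cor:nine}, each pair has size exactly $9$ and is, up to reversal, the pair $\tS^*,\tP$ with range $[-2,1]$. No two branches are isomorphic, so $\T$ is $\E$.

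Otherwise any two incompatible pairs at $c$ intersect. By Theorem~\ref{thm:triangle}, if there are such pairs, then one branch belongs to all of them.

Now consider a vertex $v\ne c$. Its branches leading away from $c$ have total size at most $8$, so they are pairwise compatible. At most one of them is incompatible with the branch containing $c$. Indeed, two such branches would both have size $4$, and would be isomorphic by Corollary~\ref{cor:nine}.

So at every vertex that has an incompatible pair, some branch leading away from $c$ belongs to all incompatible pairs. Start at $c$, and keep stepping into such a branch until a vertex $r$ without incompatible pairs is reached. At each earlier vertex of this walk, the branch containing $r$ belongs to all incompatible pairs. At each vertex off the walk, the branches leading away from $r$ are those leading away from $c$. Hence Theorem~\ref{thm:root} applies.

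It remains to treat $\E$. Let $D$ be the directed path formed by $c$ and the first vertices of the branches of types $\tP$ and $\tP^*$. The four spines and $D$ partition the vertices, and each of the four remaining edges has an end on $D$. Consequently, a vertex with two neighbors on the same level is adjacent to the vertex of $D$ on that level.

For three vertices on one level, let $m$ return the repeated vertex if there is one, and otherwise the vertex of $D$ on that level. This is well defined because the levels $\pm2$ have only two vertices each. Consider two adjacent triples. If both have a repetition, then the two repeated vertices occur in a common coordinate, so they are adjacent. If neither has one, then both values lie on $D$. If exactly one has a repetition, then the preceding paragraph applies.

For triples that are not on one level, let $m$ return the first argument whose level occurs twice, or the first argument if the three levels differ. Adjacent triples select the same coordinate. So $m$ is a majority polymorphism.
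\end{proof}

\section{Open Problems}

Theorem~\ref{thm:root} and the results of Section~\ref{sec:small} hold for trees of any size, which suggests two questions.

\begin{question}
Can the analysis of incompatible branches be extended to derive by hand the full list of hard trees with 20 vertices from~\cite{BBSW}?
\end{question}

\begin{question}
Is there a criterion in the style of Theorem~\ref{thm:root} that also covers trees such as $\E$, where the incompatible pairs at a vertex are disjoint?
\end{question}

\begin{thebibliography}{99}

\bibitem{BK} L.~Barto and M.~Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science}, 8(1), 2012.

\bibitem{BKMN} L.~Barto, M.~Kozik, M.~Mar\'oti, and T.~Niven. CSP dichotomy for special triads. \emph{Proc. Amer. Math. Soc.}, 137:2921--2934, 2009.

\bibitem{BBSW} M.~Bodirsky, J.~Bul\'in, F.~Starke, and M.~Wernthaler. The smallest hard trees. \emph{Constraints}, 28, 2023. arXiv:2205.07528.

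\bibitem{Bulatov} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proceedings of FOCS}, pages 319--330, 2017.

\bibitem{Bulin} J.~Bul\'in. On the complexity of $\mathbb H$-coloring for special oriented trees. \emph{European J. Combin.}, 69:54--75, 2018. arXiv:1407.1779.

\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1):57--104, 1998.

\bibitem{GWW} W.~Gutjahr, E.~Welzl, and G.~Woeginger. Polynomial graph-colorings. \emph{Discrete Appl. Math.}, 35:29--45, 1992.

\bibitem{HNZ} P.~Hell, J.~Ne\v{s}et\v{r}il, and X.~Zhu. Complexity of tree homomorphisms. \emph{Discrete Appl. Math.}, 70:23--36, 1996.

\bibitem{Jordan} C.~Jordan. Sur les assemblages de lignes. \emph{J. Reine Angew. Math.}, 70:185--190, 1869.

\bibitem{Mackworth} A.~K. Mackworth. Consistency in networks of relations. \emph{Artificial Intelligence}, 8:99--118, 1977.

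\bibitem{Zhuk} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67(5), Article 30, 2020.

\end{thebibliography}

\end{document}
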